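# The Query Complexity of Adaptive Coin Weighing with Incorrect Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

At most $m$ of $n$ coins are counterfeit. We may weigh any subset of the coins, choosing each weighing after seeing the earlier results, and up to $t$ results may be arbitrarily wrong. We ask how many weighings a deterministic algorithm needs. Our bounds are asymptotic as $m\to\infty$ and uniform in $n\ge m$ and $t\ge0$.

When the counterfeit coins have the same known weight, we show that the answer is
$$(1+o(1))\max\{k+2t,\ 3t\},\qquad k=\frac{2\log\sum_{i\le m}\binom ni}{\log m}.$$
Thus an incorrect answer costs two weighings, all the way up to the limit of one third incorrect answers.

When the weights are arbitrary real numbers, let $k'=\max\{m,k\}$. We show that the answer is $(1+o(1))(k'+2t)$ for $t\le 3k'/4$, that is, for up to 30 percent incorrect answers. If $n\le m^{3/2}$, this formula fails beyond 30 percent. For larger $t$ our upper and lower bounds are within a factor $13/12+o(1)$.

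The upper bounds are non-constructive, and we do not bound the running time.

## 1 Introduction

In a coin weighing problem a vector $v$ of length $n$ is hidden. A query is a vector $q\in\{0,1\}^n$, and its correct answer is $q\cdot v$. An adversary may replace up to $t$ answers by arbitrary real numbers, and we must still determine $v$. An algorithm is *adaptive* if a query may depend on earlier answers, and *non-adaptive* otherwise.

We use the problem names of Bshouty and Mazzawi [5]. In $\mathrm{coin}_B(n,m)$ the hidden vector lies in the set $V_B$ of $(0,1)$-vectors with at most $m$ ones. The case $m=n$ is called $\mathrm{coin}_B(n)$. In $\mathrm{coin}_{\mathbb R}(n,m)$ it lies in the set $V_{\mathbb R}$ of real vectors with at most $m$ non-zero entries. Let $Q_B(n,m,t)$ and $Q_{\mathbb R}(n,m,t)$ be the optimal worst-case numbers of queries of deterministic adaptive algorithms. Put
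$$k_B=\frac{2\log|V_B|}{\log m},\qquad k_{\mathbb R}=\max\{m,k_B\}.$$

Without noise, the non-adaptive complexity of $\mathrm{coin}_B(n)$ is $(2+o(1))n/\log n$. The lower bound is due to Erdős and Rényi [11], and the upper bound to Lindström [14] and to Cantor and Mills [6]. Djackov [8] gave the corresponding non-adaptive lower bound for sparse vectors.

For $\mathrm{coin}_B(n,m)$ with noise, Bshouty and Mazzawi [5] gave an adaptive polynomial time algorithm that asks $O(m\log n/(\epsilon\log m))$ queries and withstands $O(m^{1-\epsilon})$ errors. They also proved that $O(m\log n/\log m)$ non-adaptive queries solve $\mathrm{coin}_{\mathbb R}(n,m)$ with 11 percent errors. Non-adaptive algorithms cannot withstand a fixed error fraction $\tau>1/4$ [4, 9]. For $\tau<1/4$, Erdoğan, Maringer and Polyanskii [9] located the non-adaptive complexity of $\mathrm{coin}_B(n)$ between $2n/((1-2\tau)\log n)$ and $\log_23$ times this value, up to lower order terms.

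Adaptive search with lies has mostly been studied for yes/no questions, where it is known as the Rényi–Ulam game [16]. There the limit on the error fraction is $1/3$ [3, 17], and the information gained per question tends to zero at that limit. We show that coin weighing has the same limit but a different trade-off.

**Theorem 1.** *As $m\to\infty$, uniformly in $n\ge m$ and $t\ge 0$,*
$$Q_B(n,m,t)=(1+o(1))\max\{k_B+2t,\ 3t\}.$$

For real weights the analogous formula holds in part of the range and can fail outside it.

**Theorem 2.** *As $m\to\infty$, uniformly in $n\ge m$ and $t\ge0$,*
$$(1-o(1))\max\Big\{k_{\mathbb R}+2t,\ \frac{8m+26t}{11},\ 3t\Big\}\le Q_{\mathbb R}(n,m,t)\le(1+o(1))\max\Big\{k_{\mathbb R}+2t,\ \frac{k_{\mathbb R}}4+3t\Big\}.$$

Substituting a fixed fraction of the queries for $t$ gives the following.

**Corollary 1.** *Let $m\to\infty$, and let a fixed fraction $\tau<1/3$ of the answers be incorrect.*

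1. *The adaptive complexity of $\mathrm{coin}_B(n,m)$ is $(1+o(1))k_B/(1-2\tau)$.*
2. *The adaptive complexity of $\mathrm{coin}_{\mathbb R}(n,m)$ is $\Theta(k_{\mathbb R})$. It equals $(1+o(1))k_{\mathbb R}/(1-2\tau)$ if $\tau\le3/10$. If $\tau>3/10$ and $n\le m^{3/2}$, it is larger than this by a constant factor.*

*For fixed $\tau>1/3$ and large $m$, neither problem can be solved.*

Missing answers need no separate treatment. Allowing $s$ erasures adds exactly $s$ queries, since an erased query can be repeated and the adversary can erase the first $s$ answers.

The difficulty in Theorem 1 is that for $t$ near $k_B$ both terms of the maximum are tight. Almost every query must then do two jobs. It must distinguish distant vectors at the optimal rate, and it must be a good Rényi–Ulam move against close vectors, long before any of them is known. We draw queries from a binary linear code of small dimension and large dual distance. The parities of the answers then depend only on a short syndrome of $v$, on which we play the Rényi–Ulam game. The integer values of the answers are still almost as informative as those of uniformly random queries.

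The plan of narrowing down the candidates and then using adaptivity to separate them is familiar from codes with feedback; see [12]. Other borrowed tools are credited where they are used.

### 1.1 Applications

Suppose $n$ users share a binary adder channel, at most $m$ of them are active, and all of them see the past channel outputs. Each user can compute the next query $q$ of an adaptive algorithm, and user $i$, if active, sends $q_i$. So adaptive algorithms are exactly signature codes with noiseless feedback. Theorem 1 gives the asymptotically optimal length of such a code correcting $t$ errors of arbitrary magnitude. Theorem 2 covers users with unknown real gains.

## 2 Preliminaries

Logarithms are to base 2. We write $wt(v)$ for the number of non-zero entries of $v$, and distance means Hamming distance. From $|V_B|\ge\max\{2^m,(n/m)^m\}$ we get
$$(n/m)^m\le|V_B|=m^{k_B/2},\qquad k_B\ge \frac{m\log n}{\log^2m}.\tag{1}$$
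Consequently,
$$(3n)^D K^D=2^{o(K)}\quad\text{whenever } D=O(m/\log^3m)\text{ and }K\ge k_B.\tag{2}$$

The query and answer in round $s$ are $q_s$ and $y_s$. A vector $v$ *agrees* with this answer if $q_s\cdot v=y_s$. The *count* $e(v)$ is the number of answers so far with which $v$ does not agree. A candidate *survives* if its final count is at most $t$. An algorithm is correct exactly when at most one candidate can survive. Vectors *collide* on a query if it has the same value on all of them. In this way a query partitions vectors into *classes*.

This is a game of perfect information with finitely many rounds. If no correct algorithm with $K$ queries exists, backward induction gives a deterministic adversary that defeats every sequence of $K$ queries. To prove an upper bound, it therefore suffices to fix a deterministic adversary and beat it with positive probability using random queries.

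For $x\in\mathbb R^u$ let $\rho(x)=\max_y\Pr[q\cdot x=y]$, where $q$ is uniform in $\{0,1\}^u$.

**Lemma 3.** [10] *We have $\rho(x)\le(wt(x)+1)^{-1/2}$, and $\rho(x)\le1/2$ if $x\neq0$.*

**Lemma 4.** [15, Theorems 2.1 and 2.4] *Let $C>0$ and $0<\delta<1$ be constants. If $x\in\mathbb R^u$ has $\rho(x)\ge u^{-C}$, then all but at most $\delta u$ entries of $x$ lie in a set*
$$\Big\{\sum_{i=1}^ra_ig_i:\ a_i\in\mathbb Z,\ |a_i|\le M_i\Big\},$$
*where the $g_i$ are real, $r=O(1)$, and $\prod_i(2M_i+1)=O(\rho(x)^{-1}u^{-r/2})$.*

If $x$ has no zero entry, then $r\ge1$. Fixing $r$, the $M_i$, the exceptional positions and the integer coordinates of the other entries confines $x$ to a subspace. Hence, for $\rho_0\ge u^{-C}$, the vectors with no zero entry and $\rho(x)\ge\rho_0$ are covered by
$$2^{O(u)}(\rho_0\sqrt u)^{-u}\ \text{ subspaces of dimension at most }\ \delta u+O(1).\tag{3}$$

The next lemma is a form of the row-by-row rank argument used in [5].

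**Lemma 5.** *Let $W$ be a subset of a vector space of dimension $u$, and let $\rho\le1$. Suppose $N$ random homogeneous linear equations are revealed in turn. Suppose that for every $z\in W$, each equation holds at $z$ with probability at most $\rho$ given the past. Then the probability that some $z\in W$ satisfies all the equations is at most $2^N\rho^{N-u}$.*

*Proof.* Let $W_s$ be the set of elements of $W$ satisfying the first $s$ equations, and suppose $W_N\ne\emptyset$. The span of $W_s$ shrinks at most $u$ times. At every other step the equation holds on all of $W_{s-1}$, in particular at an element of $W_{s-1}$ chosen beforehand. This has conditional probability at most $\rho$. Take a union bound over the set of such steps. □

## 3 Lower Bounds

In this section we prove the lower bounds of Theorems 1 and 2. The first lemma is Berlekamp's adversary argument [3].

**Lemma 6.** *(a) If two candidates have counts $a,b\le t$, then more than $2t-a-b$ further queries are needed.*

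*(b) Suppose three candidates have total count $c\le t$, and no query takes three different values on them. Then more than $3t-c$ further queries are needed.*

*Proof.* (a) Always answer according to a candidate with the larger count. The total grows by at most one per query, and neither count exceeds $t$ while the total is at most $2t$.

(b) Answer with the majority value, so that the total grows by at most one per query. Suppose a count first reaches $t+1$ after $j$ queries. The other two counts are then at most $t$ and sum to at most $c+j-t-1$. Apply (a). □

The next proof compresses transcripts by multiplicative weights, in the manner of Hardt and Rothblum [13].

**Lemma 7.** *Fix $\epsilon>0$ and let $m$ be large. For every adaptive algorithm, two vectors of $V_B$ give the same correct answers to the first $T=\lfloor(1-\epsilon)k_B\rfloor$ queries.*

*Proof.* Write $k=k_B$ and $w=\min\{m,\lfloor n/2\rfloor\}$. There are $\binom nw=m^{k/2-O(1)}$ vectors of weight $w$. For such a vector $v$, view $v/w$ as a distribution on $[n]$. Let $p_1$ be uniform on $[n]$, and define
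$$\delta_s=y_s/w-q_s\cdot p_s,\qquad p_{s+1}(i)\propto p_s(i)e^{4\delta_sq_s(i)}.$$
By Hoeffding's lemma, the relative entropy of $v/w$ with respect to $p_s$ decreases in step $s$ by
$$4\delta_sy_s/w-\ln\sum_ip_s(i)e^{4\delta_sq_s(i)}\ge2\delta_s^2.$$
It starts at $\ln(n/w)\le k\ln m/(2w)$. By Cauchy–Schwarz, the integers $r_s=y_s-\lfloor w\,q_s\cdot p_s\rfloor$ therefore satisfy $\sum_{s\le T}|r_s|\le kL$, where $L=\sqrt{m\ln m}$.

These integers determine the answers one after another. The number of possible sequences is at most
$$\sum_{r\in\mathbb Z^T}e^{k-\|r\|_1/L}\le e^k(2L+1)^T=m^{T/2+o(k)}<\binom nw.\qquad\square$$

Lemmas 7 and 6(a) give $Q_B\ge(1-o(1))k_B+2t$. Lemma 6(b), applied to three unit vectors, gives $Q_B>3t$. Both bounds also hold for $Q_{\mathbb R}\ge Q_B$. The next lemma supplies the remaining ones.

**Lemma 8.** *$Q_{\mathbb R}\ge m+2t$ and $Q_{\mathbb R}\ge(1-o(1))(8m+26t)/11$.*

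*Proof.* Restrict to the first $m$ coins, so that the candidates form $\mathbb R^m$. Consider a correct algorithm with $K$ queries, and answer $0$ until the queries have rank $m$. This must happen, say at query $T\ge m$. Before that query two vectors have count zero, so
$$K\ge T+2t.\tag{4}$$

A query is non-constant on at most a fraction $\sigma=3m/(4(m-1))$ of all triples of coins. Choose a triple $\{a,b,c\}$ on which at most $\sigma T$ of the first $T$ queries are non-constant. Among the queries that are constant on the triple, pick a basis of their span. Extend it by non-constant queries to a basis of $\mathbb R^m$.

Let $x$ satisfy $q\cdot x=-\mathrm{maj}(q_a,q_b,q_c)$ for every basis query $q$. By linearity, $q\cdot x=-q_a$ for all the constant queries. Consider the three vectors obtained by adding $1$ to entry $a$, $b$ or $c$ of $x$. A constant query adds nothing to their total count, a non-constant basis query adds one, and any other query adds at most three. The total is thus at most $\sigma T+2(T-m)$.

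If this bound exceeds $t$, then $T>(t+2m)/(2+\sigma)$. Otherwise Lemma 6(b) gives $K\ge3t+2m-(1+\sigma)T$. In either case, combining with (4) gives
$$K\ge2t+\frac{t+2m}{2+\sigma}.$$
Finally, $\sigma\to3/4$. □

## 4 Non-constructive Algorithms

In this section we prove the upper bounds. We fix a constant $0<\epsilon<1/100$ and put $\lambda=1-\epsilon$. Implicit constants may depend on $\epsilon$, and $m$ is sufficiently large. We will use the inequality
$$1-\epsilon x\le\lambda^{x-\epsilon}\qquad(\epsilon\le x\le1),\tag{5}$$
which follows from $\ln\lambda\ge-\epsilon/(1-\epsilon)$.

### 4.1 Splitting Weighted Candidates

A *flat* is a non-empty affine subspace. We identify a flat of dimension zero with its point. Let $w$ assign positive weights to finitely many flats, with not all the weight on one point. Flats of positive dimension are needed only in Section 4.3. Define
$$\Phi(w)=\min_{c,\ \alpha\ge1}\Big(\alpha^{-2}w(c)+\alpha\sum_{L\ne c}w(L)\Big),$$
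where $c$ ranges over points. At a minimizer, dividing the individual terms by $\Phi(w)$ gives a distribution $\nu$ on flats, the *tilted distribution*.

Call a distribution *balanced* if every point has mass at most $1/3$, or some point has mass exactly $1/3$.

**Lemma 9.** *The tilted distribution is balanced.*

*Proof.* At a minimizer, the derivative in $\alpha$ is $\Phi(w)(1-3\nu(c))/\alpha$. If $\alpha>1$, it vanishes. If $\alpha=1$, then every $c$ gives a minimizer, and the derivative is non-negative for each. □

**Lemma 10.** *There is $\eta_0>0$, depending only on $\epsilon$, with the following properties.*

*(a) Let $\nu$ be a balanced distribution on $\mathbb Z_2^r$. For at least a fraction $\eta_0$ of all $a\in\mathbb Z_2^r$, both classes of the map $h\mapsto a\cdot h$ have mass at most $2/3+\epsilon$.*

*(b) Let $\nu$ be a finitely supported balanced distribution on $\mathbb R^n$. For at least a fraction $\eta_0$ of all queries, every class has mass at most $2/3+\epsilon$.*

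*Proof.* Suppose $\nu(c)=1/3$. In both settings, the mass outside the class of $c$ is at most $2/3$ and has expectation at least $1/3$. It is therefore at least $1/3-\epsilon$ with probability at least $\epsilon$, which suffices. From now on every point has mass at most $1/3$.

(a) We use the Fourier analysis of the linearity test [2]. Put $f(a)=\sum_h\nu(h)(-1)^{a\cdot h}$, and let $g(a)\in\{-1,1\}$ be its sign. Suppose that $|f(a)|\le1/3+2\epsilon$ holds with probability less than $\epsilon/4$.

If $|f|>1/3$ at each of $a$, $b$ and $a+b$, then the three majority classes have mass above $2/3$. They have a common point, so $g(a)g(b)g(a+b)=1$. Hence
$$\max_c\hat g(c)\ge\sum_c\hat g(c)^3=\mathbf E[g(a)g(b)g(a+b)]\ge1-3\epsilon/2.$$
So for some $c$ we have $g(a)=(-1)^{a\cdot c}$ with probability at least $1-3\epsilon/4$. This gives the contradiction
$$\nu(c)=\mathbf E[f(a)(-1)^{a\cdot c}]\ge(1-\epsilon)(1/3+2\epsilon)-\epsilon>1/3.$$

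(b) Let $\sigma=\lceil64/\epsilon^4\rceil$ and $\gamma=\epsilon^2/(32\sigma)$. Suppose first that no ball of radius $\sigma$ has mass above $1/3$. By Lemma 3, the sum of the squared class masses has expectation at most $1/3+\sigma^{-1/2}<0.35$. So a class of mass above $2/3$ occurs with probability less than $0.8$.

Otherwise, translate so that the ball $B$ of radius $\sigma$ around $0$ has mass above $1/3$. Relative to a set $Z\subseteq[n]$, call a vector *short* if it has at most $2\sigma$ non-zero entries outside $Z$. Start with $Z=\emptyset$. While some coordinate outside $Z$ is non-zero on short vectors of total mass at least $\gamma$, add it to $Z$. Each vector contributes to at most $2\sigma$ steps, so $|Z|\le2\sigma/\gamma$ at the end.

Call a vector *pure* if it is supported in $Z$. Let $\pi$ be the mass of the pure vectors, and let $\theta=(\pi-1/3)/2$. We claim that for some $I\subseteq Z$, every class of the query $I$ has pure mass at most $\pi-\theta$.

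This is trivial if $\theta\le0$. Suppose $\theta>0$ and no singleton works. Then there is a pure vector $c$ such that, for each $i\in Z$, the pure vectors with $v_i\ne c_i$ have mass below $\theta$. Let $f(I)$ be the pure mass outside the class of $c$. Its average over $I\subseteq Z$ is at least $\theta$. A minimal set $I$ with $f(I)\ge\theta$ satisfies, for $i\in I$,
$$f(I)\le f(I\setminus\{i\})+f(\{i\})<2\theta\le\pi-\theta.$$
This proves the claim.

Now condition on the query being equal to $I$ on $Z$. Let $N_y$ be the mass of the short vectors with value $y$. By Lemma 3,
$$\mathbf EN_y\le\pi-\theta+(1-\pi)/2=2/3.$$
Two vectors take independent values unless their supports meet outside $Z$. Hence $\sum_y\mathrm{Var}\,N_y\le2\sigma\gamma$. By Chebyshev's inequality, with probability at least $3/4$ all $N_y$ are at most $2/3+\epsilon/2$.

In that event, a class of mass above $2/3+\epsilon$ would contain mass above $\epsilon$ from $B$ and mass above $\epsilon/2$ from vectors that are not short. A vector of $B$ and a vector that is not short differ in more than $\sigma$ places outside $Z$. So the colliding pairs of this kind have expected mass at most $\sigma^{-1/2}$. Their mass exceeds $\epsilon^2/2$ with probability at most $1/4$.

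Thus at least a fraction $2^{-|Z|-1}$ of all queries are as required. □

### 4.2 Reconstructing (0,1)-vectors

Here we prove the upper bound of Theorem 1. Write $k=k_B$. We show that
$$K=\Big\lceil\frac{\max\{k+2t,\ 3t\}}{1-7\epsilon}\Big\rceil$$
queries suffice.

Let $d$ be an odd integer nearest to $m/\log^3m$, and put $\ell=\lceil2/\epsilon\rceil$ and $D=2\ell d$. Choosing columns greedily gives a matrix $G\in\mathbb Z_2^{r\times n}$ in which every $D$ columns are linearly independent, with $r=O(D\log n)=o(K)$. All our queries have the form $q=aG\bmod2$. If $a$ is uniform, the entries of $q$ are $D$-wise independent uniform bits.

Call a sequence $v_1,\dots,v_j\in V_B$ *free* if each $v_i$ with $i\ge2$ has distance at least $d$ from every vector obtained by applying a Boolean function entrywise to $v_1,\dots,v_{i-1}$. Subsequences of a free sequence are free.

**Lemma 11.** *There is $\beta=m^{-1/2+o(1)}$ such that the following holds for $q=aG$ with $a$ uniform. The members of a free sequence of length $j\le\ell$ all collide with probability at most $\beta^{j-1}$. Two vectors of $V_B$ at distance at least $d$ collide with probability at most $\beta$.*

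*Proof.* Let the sequence be free, and put $z_i=v_i-v_1$. For each $i\ge2$, partition the coordinates by their values in $v_1,\dots,v_{i-1}$. Inside each part, match the zeros of $v_i$ with its ones as far as possible. By freeness this gives at least $d$ disjoint pairs, which we call pairs of level $i$. Greedily keep $d'=\lfloor d/(2\ell)\rfloor$ pairs of each level so that all kept pairs are disjoint.

First let $q$ be uniform in $\{0,1\}^n$. Condition on $q$ outside the kept pairs and on its sum over each pair. Let $N_i$ be the number of pairs of level $i$ with sum one. The $N_i$ are independent binomial variables with parameters $d'$ and $1/2$.

Flipping such a pair changes $q\cdot z_i$ by $\pm1$ and does not change $q\cdot z_{i'}$ for $i'<i$. Reveal these pairs level by level and apply Lemma 3. Since $\mathbf E(1+N_i)^{-1}\le2/d'$, every value of $(q\cdot z_2,\dots,q\cdot z_j)$ has probability at most
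$$\prod_{i=2}^j\mathbf E(1+N_i)^{-1/2}\le(2/d')^{(j-1)/2}.$$

We pass to bounded independence by a polynomial majorant, as in [7]. Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
$$p(y)=\Big(\frac{m\,T_d(y/m)}{dy}\Big)^2.$$
Since $d$ is odd, $p$ is a non-negative polynomial of degree below $2d$ with $p(0)=1$. For $|y|\le m$ we have $p(y)\le\min\{1,(m/(dy))^2\}$. So the sum of $p$ over the integers in $[-m,m]$ is at most $5m/d$.

The collision probability is at most $\mathbf E\prod_{i\ge2}p(q\cdot z_i)$. This product has degree at most $D$ in $q$, so it has the same expectation for $q=aG$ as for uniform $q$. As $|q\cdot z_i|\le m$, that expectation is at most $\beta^{j-1}$, where $\beta=(5m/d)\sqrt{2/d'}$.

For two vectors at distance at least $d$, use Lemma 3 directly with the same majorant. □

*Proof of the upper bound in Theorem 1.* Fix a deterministic adversary, and give every $h\in\mathbb Z_2^r$ weight one. In each round, choose $a$ uniformly among the vectors that satisfy Lemma 10(a) for the tilted distribution, and ask $q=aG$. On receiving $y$, multiply the weight of $h$ by $\lambda$ unless $y$ is an integer of parity $a\cdot h$.

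**Survivors are far apart.** In each round, points of tilted mass at least $1/3-\epsilon$ have their weights multiplied by $\lambda$. Evaluate the new potential at the old minimizer and use (5). This shows that $\Phi$ is multiplied by at most $\lambda^{1/3-2\epsilon}$. At the end,
$$\Phi\le2^r\lambda^{(1/3-2\epsilon)K}<\lambda^t.$$
Two points of weight at least $\lambda^t$ would give $\Phi\ge\lambda^t$, so there is at most one such point.

If $v$ survives, then $Gv$ has weight at least $\lambda^t$, because $q\cdot v\equiv a\cdot Gv\pmod2$. So all survivors have the same syndrome $Gv$. Distinct survivors are therefore at distance greater than $D$.

**Few vectors are popular.** A vector becomes *popular* once it has agreed with at least $k+\epsilon K$ answers. Fix a free sequence of length $\ell$, and let $X_s+1$ be the size of its largest class in round $s$. Our restriction on $a$ increases probabilities by a factor of at most $1/\eta_0$. Summing Lemma 11 over subsequences gives
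$$\mathbf E[\beta^{-X_s}\mid\text{past}]\le2^\ell/\eta_0.$$
By Markov's inequality,
$$\Pr\Big[\sum_sX_s\ge\ell k+K\Big]\le(2^\ell/\eta_0)^K\beta^{\ell k+K}=m^{-(\ell k+K)/2+o(K)}.$$
There are at most $m^{\ell k/2}$ sequences, so with probability $1-o(1)$ this happens for none of them.

On the other hand, $\ell$ popular vectors give $\sum_sX_s\ge\ell(k+\epsilon K)-K\ge\ell k+K$. Hence a longest free sequence of popular vectors has length below $\ell$. Every popular vector is within distance $d$ of a Boolean combination of its members. By (2), the number of popular vectors is at most
$$N=2^{2^\ell}(n+1)^d=2^{o(K)}.$$

**Popular vectors rarely collide.** List the vectors in the order in which they become popular, breaking ties lexicographically. Fix $i<j\le N$. The $i$th and $j$th vectors are determined at the moment the $j$th becomes popular. The probability that they are at distance at least $d$ and collide in at least $\epsilon K$ later rounds is at most $2^K(\beta/\eta_0)^{\epsilon K}$. With probability $1-o(1)$ this happens for no $i$ and $j$.

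Now suppose two vectors survive. They agree simultaneously with at least $K-2t\ge k+7\epsilon K$ answers, so both become popular. At most $\lceil k+\epsilon K\rceil$ of those answers are given by the time both are popular. The two vectors therefore collide in at least $\epsilon K$ later rounds, although they are far apart. Hence with probability $1-o(1)$ at most one vector survives. □

### 4.3 Reconstructing Real Vectors

Here we prove the upper bound of Theorem 2. Write $k=\lceil k_{\mathbb R}\rceil$. We show that
$$K=\Big\lceil\frac{\max\{k+2t,\ k/4+3t\}}{1-30\epsilon}\Big\rceil$$
queries suffice. Parities are no longer available, so the Rényi–Ulam game starts only after $k$ rounds. This is the source of the term $k/4$.

Put
$$J=\lceil3/\epsilon\rceil,\quad R=\lceil2/\epsilon\rceil,\quad d=\lceil m/\log^3m\rceil,\quad d_i=(9J)^{R-i}d,\quad D=d_0,\quad\eta=\eta_0/2.$$
Fix a deterministic adversary. The first $k$ queries are uniform. Each later query is uniform on a subset of $\{0,1\}^n$ that has density at least $\eta$ and is determined by the past. The next two lemmas hold for every such rule, and we specify the rule afterwards.

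An answer *fits* a pair of vectors if it agrees with at least one of them. A vector $v\in V_{\mathbb R}$ is *popular at time $s$* if at least $k+\epsilon K$ of the first $s$ answers fit $(v,v')$ for some $v'\in V_{\mathbb R}$ within distance $D$ of $v$. We allow $v'=v$.

**Lemma 12.** *Let $\gamma>0$ be a constant. With probability $1-o(1)$, the vectors popular at time $K$ are covered by $m^{\gamma K}$ subspaces of dimension at most $\gamma K$.*

*Proof.* Let $M$ be the $K\times n$ matrix of queries. Its distribution has density at most $\eta^{-K}$ relative to the uniform one. So it suffices to show that a uniform $M$ has the property for all answer vectors $y$ at once, except with probability $m^{-\Omega(K)}$. Put $\delta=\min\{\gamma/4,\epsilon/20\}$ and $\ell=\lceil1/\delta\rceil$.

Fix $A'\subseteq A\subseteq[K]$ with $|A|\ge k+\epsilon K$, and $F\subseteq[n]$ with $|F|\le D$. There are $2^{O(K)}$ choices. Let $X(y)$ consist of the $v\in V_{\mathbb R}$ for which some $z$ supported in $F$ satisfies
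$$q_s\cdot v+\mathbf 1_{s\in A'}\,q_s\cdot z=y_s\qquad(s\in A).\tag{6}$$
Every popular vector lies in one of these sets.

**Dimension.** Fix $S\subseteq[n]$ with $|S|\le m$. Suppose the submatrix of $M$ on $A\times S$ has nullity at least $\delta m$. Then at least $\epsilon K$ of its rows lie in the span of the earlier rows, and these spans have codimension at least $\delta m$. A subspace of dimension $j$ contains at most $2^j$ $(0,1)$-vectors. So this event has probability at most $2^K2^{-\delta\epsilon mK}$.

By (1), we may exclude it for all $S$. Then (6) confines the members of $X(y)$ with a given support to a subspace of dimension at most $\delta m+D+1\le\gamma K$. It remains to show that $X(y)$ has at most $m^{\gamma K/2}$ supports. Suppose it has more.

**A sunflower.** We use a spread subfamily, as in [1]. Let $\ell'$ be a constant chosen below, and let $\kappa=\ell'^2/\delta$. Let $\mathcal F$ consist of the supports of the most common size $m_0$. Take a maximal set $C$ that is contained in at least a fraction $\kappa^{-|C|}$ of the members of $\mathcal F$, and put $c=|C|$.

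If $m_0-c\le2\delta m$, then (1) gives $|\mathcal F|\le2^{O(K)}m^{\delta K}$, which is too small. So $m_0-c>2\delta m$.

By maximality, each coordinate outside $C$ lies in less than a fraction $1/\kappa$ of the members containing $C$. Choose $\ell'$ of those members independently at random. The expected total size of their pairwise intersections outside $C$ is at most $\delta m/2$. Fix a choice $S_1,\dots,S_{\ell'}$ within this bound. Let $P_i$ be what remains of $S_i$ after removing $C$, $F$ and all the other $S_j$. Then
$$\delta m\le|P_i|\le m-c,\qquad|S_i\setminus P_i|\le c+\delta m.$$

Take $v_i\in X(y)$ with support $S_i$, and let $x_i$ be its restriction to $P_i$. By Lemma 3, $\rho(x_i)\le\rho_*=(\delta m)^{-1/2}$. Cover $(0,\rho_*]$ by the interval $(0,m^{-2/\epsilon}]$ and a constant number of intervals $(\rho m^{-\delta},\rho]$ with $m^{-2/\epsilon}\le\rho\le\rho_*$. We take $\ell'$ to be $\ell$ times a bound on the number of intervals. After renumbering, $\rho(x_1),\dots,\rho(x_\ell)$ lie in one interval. Call its upper end $\rho$.

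**The union bound.** We show that such a configuration is unlikely to exist. There are at most $m^{K/2}$ choices of $C$. Given $C$, the number of choices of each pair $(S_i,P_i)$ is at most
$$2^{O(m)}(n/m)^{m-c}\le2^{O(K)}m^{(k-c)/2},\tag{7}$$
by (1) and $k\ge m$.

Fix these sets, and fix subspaces $U_i\subseteq\mathbb R^{P_i}$ of dimension at most $u$ that are to contain the $x_i$. The unknowns $(v_i,z_i)_{i\le\ell}$ lie in a space of dimension at most $\ell(u+c+2\delta K)$. Subtract (6) for $i=1$ from (6) for each $i\ge2$. This eliminates $y$ and leaves
$$(\ell-1)|A|\ge\ell(k+\epsilon K-\delta K)$$
homogeneous equations.

Reveal each row first outside $P_2\cup\dots\cup P_\ell$, and then on $P_2,\dots,P_\ell$ in turn. For fixed unknowns with all $\rho(x_i)\le\rho$, each equation holds with conditional probability at most $\rho$. By Lemma 5, such a solution exists with probability at most
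$$2^{O(K)}\rho^{\ell E},\qquad E=k-c+(\epsilon-3\delta)K-u.$$

For the interval $(0,m^{-2/\epsilon}]$, take $U_i=\mathbb R^{P_i}$ and $u=m-c$. Then $E\ge\epsilon K/2$ and $\rho^E\le m^{-K}$. Together with (7), each index $i$ contributes a factor of at most $2^{O(K)}m^{-K/2}$.

For any other interval, use (3) with $u=2\delta K$. There are at most $2^{O(K)}m^{\delta K}(\rho_*/\rho)^{|P_i|}$ choices of $U_i$. Since $E\ge|P_i|$, each index contributes at most
$$2^{O(K)}m^{(k-c)/2+\delta K}\rho_*^E=2^{O(K)}m^{-(\epsilon-7\delta)K/2}.$$

In both cases the total probability is at most $2^{O(K)}m^{K/2-\ell\epsilon K/4}=m^{-\Omega(K)}$. □

**Lemma 13.** *With probability $1-o(1)$ both of the following hold.*

*(a) For every $s$, any two vectors that are popular at time $s$ and are at distance at least $d$ collide in fewer than $\epsilon^3K$ later rounds.*

*(b) Every non-zero $z$ with $wt(z)\le D$ has $q_s\cdot z\ne0$ in at least $k/2-\epsilon K$ of the first $k$ rounds.*

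*Proof.* (a) Use Lemma 12 with $\gamma=\epsilon^3/10$. At time $s$, fix a cover of that kind for the vectors popular so far, if one exists. With probability $1-o(1)$ one exists for every $s$. Differences of these vectors lie in $m^{2\gamma K}$ subspaces of dimension at most $2\gamma K$.

In each subspace apply Lemma 5 to the vectors of weight at least $d$, with $\rho=\eta^{-1}d^{-1/2}$. Sum over $s$, the subspace and the set of collision rounds. The failure probability is at most
$$Km^{2\gamma K}4^K\rho^{8\gamma K}=o(1).$$

(b) Fix $F\subseteq[n]$ and $I\subseteq[k]$, both of size at most $D$. Before round $s$, choose a non-zero vector $z_s$ that is supported in $F$ and orthogonal to all $q_i$ with $i\in I$ and $i<s$. If there is none, take any non-zero vector. The event $q_s\cdot z_s=0$ has conditional probability at most $1/2$. By Azuma's inequality, it occurs in more than $k/2+\epsilon K/2$ of the first $k$ rounds with probability $2^{-\Omega(K)}$. By (2), we may exclude this for all $F$ and $I$.

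Given $z$, let $F$ be its support. Among the rounds with $q_s\cdot z=0$, let $I$ consist of those in which the restriction of $q_s$ to $F$ is outside the span of the earlier such restrictions. Then $|I|\le D$, and each remaining round with $q_s\cdot z=0$ has $q_s\cdot z_s=0$. Since $D=o(K)$, the claim follows. □

*Proof of the upper bound in Theorem 2.* Divide the rounds after the first $k$ into $R$ phases of length at most $\epsilon K$, with endpoints $k=s_0\le s_1\le\dots\le s_R=K$. We describe the queries and analyze them on the event of Lemma 13. If the construction for some phase cannot be carried out, that phase uses uniform queries.

For two distinct vectors with counts $a\le b$, define their *score* to be $(a+2b)/3$. We prove the following by induction on $i$.

> $(*)$ At time $s_i$, any two distinct vectors of $V_{\mathbb R}$ within distance $d_i$ have score at least $b_i=(1/3-4\epsilon)s_i-k/12-2\epsilon K-i\epsilon^2K$.

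**Pairs with few fitting answers.** Consider two distinct vectors within distance $D$ at a time $s\ge k$. Suppose at most $k+3\epsilon K$ answers fit them. Let $f\ge s-k-3\epsilon K$ be the number of answers that agree with neither. Lemma 13(b) gives $a+b\ge k/2-\epsilon K+f$. Hence
$$a+2b\ge\tfrac32(a+b)\ge\tfrac34k-\tfrac32\epsilon K+f\ge s-\tfrac k4-6\epsilon K.\tag{8}$$
This proves $(*)$ for $i=0$.

Let $i\ge1$. Call a pair of distinct vectors within distance $d_i$ *critical* if more than $k+2\epsilon K$ answers fit it at time $s_{i-1}$. For all other pairs, (8) gives $(*)$ at time $s_i$.

**Clusters.** We claim that there are no $J$ critical pairs whose first members are pairwise more than $3d_i$ apart. Suppose there are. Each pair has at least $\epsilon K-1$ fitting rounds after both of its members have become popular. By inclusion–exclusion, two of these $J$ sets of rounds share at least $K/\binom J2\ge\epsilon^2K/8$ rounds. So a member of one pair collides with a member of the other in at least $\epsilon^2K/32>\epsilon^3K$ of those rounds. These two vectors are more than $d_i\ge d$ apart, contradicting Lemma 13(a).

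A maximal such family thus gives fewer than $J$ balls of radius $4d_i$ such that every critical pair lies inside one of them. Join two balls if their centers are within distance $9d_i$. A *cluster* is the set of vectors of $V_{\mathbb R}$ in the balls of one connected component. A cluster has diameter at most $9Jd_i=d_{i-1}$, and different clusters are at distance at least $d$. If there are no clusters, there is nothing to prove.

**Weights.** Each cluster is a union of $2^{o(K)}$ flats of dimension at most $D$. To specify such a flat, choose a center, the at most $4d_i$ entries that may change, and which of those become zero. Then apply (2).

Intersect these flats in all possible ways with the hyperplanes $H_s=\{x:q_s\cdot x=y_s\}$, $s\le s_{i-1}$. A non-empty intersection is cut out by at most $D$ of the hyperplanes, so we still have $2^{o(K)}$ flats. Give each flat $L$ the weight $\epsilon^{-2\dim L}\lambda^{e(L)}$, where $e(L)$ is the number of these hyperplanes that do not contain $L$.

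After each round $s$ of the phase, update every flat $L\not\subseteq H_s$ as follows. Its weight is multiplied by $\lambda$. If $L\cap H_s\ne\emptyset$, then $\epsilon^2$ times its old weight is added to the flat $L\cap H_s$. By induction, every vector $v$ of the cluster always lies in a flat $L$ of weight at least
$$\epsilon^{-2\dim L}\lambda^{e(v)}\ge\lambda^{e(v)}.\tag{9}$$
Let $\Phi_j$ be the potential of cluster $j$, and put $\Phi=\sum_j\Phi_j$.

**Queries.** Let $\nu_j$ be the tilted distribution of cluster $j$. Replace each flat of positive dimension by three of its points, sharing its mass equally. Choose these points distinct from all other points in use. Then $\nu_j$ is a balanced distribution on points. Put $\nu=\sum_j(\Phi_j/\Phi)\nu_j$.

We choose the query uniformly among those for which every class has $\nu$-mass at most $2/3+2\epsilon$. We check that these queries have density at least $\eta$. Apply Lemma 10(b) to a cluster with the largest $\Phi_j$. Every other cluster has $\nu$-mass at most $1/2$. So for a fraction $\eta_0$ of the queries, each class meets each cluster in mass at most $2/3+\epsilon$.

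By Lemma 3 and Markov's inequality, for all but an $o(1)$ fraction of the queries, the colliding pairs from different clusters have $(\nu\times\nu)$-mass at most $\epsilon/2$. Take a query with both properties. If a class has mass $u\ge2/3$, and its largest part inside one cluster has mass $u'$, then $u(u-u')\le\epsilon/2$. Hence $u\le u'+\epsilon\le2/3+2\epsilon$.

Whatever the answer, flats of tilted mass at least $1/3-2\epsilon$ have their weights multiplied by $\lambda$. At the old minimizers, the added weights contribute at most $\epsilon^2\Phi$. By (5), each round multiplies $\Phi$ by at most
$$1-\epsilon(1/3-3\epsilon)\le\lambda^{1/3-4\epsilon}.\tag{10}$$

**The potential at the two ends of the phase.** At the start, let $c$ be a vector of least count $a$ in cluster $j$, and let $b$ be the least count of the other vectors in it. By induction, $(a+2b)/3\ge b_{i-1}$. Every flat $L\ne c$ of the cluster has $e(L)\ge b$. Taking $\alpha=\lambda^{-(b-a)/3}$ and summing over clusters gives
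$$\Phi\le2^{o(K)}\lambda^{b_{i-1}}.\tag{11}$$

At the end, take distinct vectors $v,v'$ in cluster $j$ with counts $a\le b$. Let $L\ni v$ and $L'\ni v'$ be flats as in (9), and let $(c,\alpha)$ be a minimizer for $\Phi_j$. If $L\ne c$, then $\Phi_j\ge\lambda^a$. If $L=c$, then $L'\ne c$, and
$$\Phi_j\ge\alpha^{-2}\lambda^a+\alpha\lambda^b\ge(\alpha^{-2}\lambda^a)^{1/3}(\alpha\lambda^b)^{2/3}.$$
In both cases $\Phi\ge\lambda^{(a+2b)/3}$. By (10) and (11), the score of the pair is at least
$$b_{i-1}+(1/3-4\epsilon)(s_i-s_{i-1})-o(K)\ge b_i.$$
Every critical pair lies in a cluster, so $(*)$ is proved.

**Conclusion.** We have $b_R\ge K/3-k/12-9\epsilon K>t$. So two distinct survivors must be more than $d_R=d$ apart. They agree simultaneously with at least $K-2t\ge k+30\epsilon K$ answers. Both are popular after the first $\lceil k+\epsilon K\rceil$ of these, and they collide in all the remaining ones. This contradicts Lemma 13(a). Hence with probability $1-o(1)$ at most one vector survives. □
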